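# Max-Plus Automata Learning Diverges with Positive Probability from Three States On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okudono, Waga, Sekiyama and Hasuo proved that their L\*-style algorithm learns every max-plus weighted automaton whose entries are all rational numbers. Among automata with real entries, these targets are dense but have measure zero. We ask whether the algorithm terminates on *almost every* target, and show that it does not. We construct an open set of three-state automata in which, outside countably many hyperplanes, no finite set of rows generates the Hankel matrix. On these targets every execution diverges. Three states are necessary: we prove termination for all two-state automata with real entries. Likewise, one letter guarantees termination, while two letters allow divergence with positive probability. For random integer targets of a fixed size, the expected size of the output is exponential in the bit length of the weights.

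## 1 Introduction

**Background.** Angluin's L\* algorithm [1] reconstructs an automaton from membership and equivalence queries. Its weighted versions keep a finite block of the Hankel matrix of the target and use the rows of this block as states. Over fields [3] and principal ideal domains [9], this process always ends.

**Termination over the Max-Plus Semiring.** Okudono et al. [12] gave an algorithm of this kind for weighted finite automata (WFAs) over the max-plus semiring. They showed that it can diverge on a target with $-\infty$ entries, and that it terminates if every entry is a rational number.

Call a WFA *full* if none of its entries is $-\infty$. The full WFAs with $n$ states and $k$ letters form the space $\mathbb R^{kn^2+2n}$. The divergent example lies outside this space, and the termination theorem covers a null subset of it. So neither result describes a random target.

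**Problem 1 (almost sure termination).** Does the algorithm of [12] terminate on almost every full WFA?

There are reasons to expect that it does. Generic max-plus matrices have products that forget their input [11]. The rows that the learner needs are Pareto-optimal points, and random perturbation often makes Pareto sets small [4]. Finally, the obvious way to get infinitely many such points is to let letters translate the configuration by vectors $(t,-t,0)$. This imposes linear equations on the entries, which a perturbation destroys.

**Cancelling the Perturbation.** We obtain such translations from words rather than letters. Suppose that three runs read a word without ever meeting, and that the third run reads each of its letters exactly once from each state. Then the weight of the third run is the average of the other two, *whatever the weights are*. Two such words, translating in opposite directions, generate a circle rotation, which is irrational for almost all weights. It remains to prevent other words from reaching better points. We achieve this without extra states, by placing the intermediate configurations on antichains.

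**Contributions.**

- We answer Problem 1 negatively with an explicit open set of three-state, eight-letter WFAs. The algorithm terminates at its rational points and diverges at almost all of its points (§5).
- We prove termination for every full WFA with at most two states or with one letter (§4). The proof rests on a fact valid over all semirings: each counterexample forces a new row (§3).
- We show that two letters suffice for divergence with positive probability, using 25 states (§6.1).
- For entries drawn uniformly from $\{0,\dots,M\}$, we show that a positive fraction of three-state targets need $\Omega(M)$ rows. This matches the order of the worst case (§6.2).

**Notations.** Products of matrices and vectors are max-plus products. The signs $+$, $-$ and $\sum$, and products of scalars, have their ordinary meaning. Vectors are compared entrywise, and a scalar is added to or compared with every entry. We write $x\sim y$ if $x-y$ is constant. The *height* of a real vector $x$ is $\max_i x_i-\min_i x_i$. For a word $w=w_1\cdots w_m$ we put $A_w=A_{w_1}\cdots A_{w_m}$.

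**Related Work.** The closest works are [12] and that of Daviaud and Johnson [6], who identify finite generation of the Hankel rows as the basic limit of Angluin-style learning. The max-plus counterexamples in these papers have integer weights and use $-\infty$. The learner of Ferreira, Batz and Silva [7] does not use Hankel rows as states, so our lower bounds do not apply to it.

Finitely many matrices with rational entries generate a semigroup that is finite up to scalars, and this can fail for irrational entries; see [8,10]. That failure does not settle Problem 1, because infinitely many rows may still have finitely many generators. Section 5.4 adapts the description of extremal vectors as minimal elements [5]. Eulerian cycles are also used to cancel systematic errors in quantum control [13], and our construction shares that idea.

## 2 Preliminaries

### 2.1 Weighted Automata

The max-plus semiring is $\mathbb R\cup\{-\infty\}$ with addition $\max$ and multiplication $+$. A WFA $A$ consists of an initial row vector $\alpha$, a final column vector $\beta$, and a square matrix $A_\sigma$ for each $\sigma\in\Sigma$. Its *configuration* after $w$ is $\delta_A(w)=\alpha A_w$, and its language is $f_A(w)=\alpha A_w\beta$.

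The *Hankel matrix* of a language $f$ has entry $f(ps)$ at $(p,s)$. Its block on $P\times S$ is written $H_{(P,S)}$. A finite set $P$ *generates* $f$ if every row of the Hankel matrix is a linear combination of the rows indexed by $P$. Let $r(f)$ be the least size of such a set, or $\infty$ if there is none.

### 2.2 The Learning Algorithm

Let $P$ be prefix-closed and $S$ suffix-closed, both finite and nonempty. The block $H=H_{(P,S)}$ is *closed* if for each $\sigma$ there are matrices $X_\sigma,Y_\sigma$ with
$$X_\sigma H=H_{(P\sigma,S)},\qquad HY_\sigma=H_{(P,\sigma S)}.$$
These conditions are the row-closedness and column-closedness of [12]. The *hypothesis* of a closed block has state set $P$, initial vector $e_\epsilon$, final vector $He_\epsilon^\top$ and transition matrices $X_\sigma$. Here $e_w$ is the unit row vector at $w$.

The algorithm of [12] starts with $P=S=\{\epsilon\}$ and repeats the following steps.

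1. While some row $p\sigma$ with $p\in P$, restricted to $S$, is not a combination of the rows of $H_{(P,S)}$, add such a word to $P$. Then run the dual loop, which adds columns $\sigma s$ to $S$. Repeat both loops until the block is closed.
2. Submit the hypothesis to the equivalence oracle, and stop if it is correct.
3. Otherwise let $p$ be the longest prefix in $P$ of the counterexample $w$. If $w=p\sigma s$, add all suffixes of $s$ to $S$.

An execution depends on the order of additions, the solutions $X_\sigma$ and the counterexamples. We say that the algorithm *terminates on* $A$ if all executions with target $f_A$ are finite. It *diverges on* $A$ if all are infinite.

## 3 Closed Blocks over General Semirings

This section uses only the semiring axioms. The identities (1) below are the exchange and shifting identities of [12].

**Lemma 2.** *Let $g$ be the language of the hypothesis of a closed block $H=H_{(P,S)}$ of $f$. Then:*

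1. *$g$ agrees with $f$ on $PS$ and on $P\Sigma S$;*
2. *$g$ does not depend on the choice of the $X_\sigma$;*
3. *$P$ generates $g$.*

*Proof.* We have $X_\sigma H=HY_\sigma$, since both sides have entries $f(p\sigma s)$. Induction on word length gives
$$X_wH=HY_w,\qquad X_sHe_\epsilon^\top=He_s^\top,\qquad e_\epsilon HY_p=e_pH \tag{1}$$
for $w\in\Sigma^*$, $s\in S$ and $p\in P$. Hence
$$g(pws)=e_\epsilon X_pX_wHe_s^\top=e_\epsilon HY_pY_we_s^\top=e_pHY_we_s^\top=e_pX_wHe_s^\top.$$
Taking $|w|\le1$ gives the first claim. The expression $g(w)=e_\epsilon HY_we_\epsilon^\top$ gives the second. For the third, note that $g(uv)=(e_\epsilon X_u)(X_vHe_\epsilon^\top)$, and that the second factor has $p$-th entry $g(pv)$. ∎

**Corollary 3.** *Any output of the algorithm on $A$ has at least $r(f_A)$ states. If $r(f_A)=\infty$, the algorithm diverges on $A$.*

**Lemma 4 (progress).** *The set $P$ grows between any two consecutive equivalence queries.*

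*Proof.* Let $w$ be a counterexample to the hypothesis language $g$ of $(P,S)$. By Lemma 2(1), $w\notin P$, so $w=p\sigma s$ as in step 3. Suppose that the next closed block is indexed by $(P,S')$.

Its transition matrices also solve the equations for $(P,S)$, and the initial and final vectors are unchanged. By Lemma 2(2), its hypothesis language is again $g$. But $w\in P\Sigma S'$, so $g(w)=f(w)$ by Lemma 2(1). This is a contradiction. ∎

## 4 Termination for Two States or One Letter

**Theorem 5.** *The algorithm terminates on every full WFA with at most two states, and on every full WFA with one letter.*

Call a finite family of real matrices *tame* if the following holds. In every infinite sequence $x_{m+1}=x_mM_m$, with $x_0$ real and each $M_m$ in the family, some term is a linear combination of earlier terms.

**Lemma 6.** *If $(A_\sigma)_\sigma$ and $(A_\sigma^\top)_\sigma$ are tame, the algorithm terminates on the full WFA $A$.*

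*Proof.* Suppose that infinitely many rows are added. By König's lemma, there is an infinite word all of whose nonempty prefixes are added. By tameness, the configuration of one prefix is a combination of those of shorter prefixes. The same holds for its row, on any set of columns. So that prefix cannot have been added, a contradiction.

If one pass of the column loop were infinite, König's lemma would give a word $s\in S$ followed by successive additions $\sigma_1s,\sigma_2\sigma_1s,\dots$. Tameness of the transposes, applied to $A_s\beta,A_{\sigma_1s}\beta,\dots$, excludes this in the same way.

After the column loop, either the block is closed or the row loop adds a word. So step 1 always ends. By Lemma 4 there are finitely many equivalence queries. ∎

*Proof of Theorem 5.* The one-state case is immediate. For one letter we use the cyclicity theorem [2]: for every real square matrix $M$ there are $m,c\ge1$ and $\lambda\in\mathbb R$ such that $M^{m+c}=M^m+\lambda$ entrywise. So a single matrix is tame.

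It remains to show that every finite family of real $2\times2$ matrices is tame. Put $t(x)=x_1-x_2$. Then
$$t(xM)=\max\bigl(t(x)+M_{11},M_{21}\bigr)-\max\bigl(t(x)+M_{12},M_{22}\bigr).$$
This value is bounded independently of $x$. It is either one of finitely many constants, or $\varphi(t(x))$ for one of finitely many isometries $\varphi$ of $\mathbb R$. Also, if $t(y)\le t(x)\le t(z)$, then $x$ is a combination of $y$ and $z$, because
$$(t(x),0)=\max\bigl((t(y),0),\ (t(x),t(x)-t(z))\bigr).$$

Suppose that a sequence $(x_m)$ violates tameness, and put $t_m=t(x_m)$. Each $t_m$ with $m\ge1$ is larger than all earlier terms or smaller than all of them. Put $c_m=\sup_l t_l$ in the first case and $c_m=\inf_l t_l$ in the second. Then $t_m-c_m\to0$.

The $t_m$ are distinct, so for large $m$ we have $t_{m+1}=\varphi_m(t_m)$ for one of the isometries above. The numbers $\varphi_m(c_m)-c_{m+1}$ tend to zero and take finitely many values, so they eventually vanish. From then on $|t_m-c_m|$ is constant, hence zero. Thus $t_m$ eventually takes at most two values, a contradiction. ∎

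## 5 Divergence on an Open Set of Three-State WFAs

**Theorem 7.** *Let $n\ge3$ and $k\ge8$. There is a nonempty open set $U$ of full WFAs with $n$ states and $k$ letters such that $r(f_A)=\infty$ for all $A\in U$ outside countably many hyperplanes. In particular, the algorithm diverges on almost every $A\in U$.*

The proof has five steps.

- **Step 1.** We build a WFA $A^\circ$ from two cycles of integer vectors.
- **Step 2.** We show that, in every WFA near $A^\circ$, the cycles translate the initial vector along one line.
- **Step 3.** We show that no word reaches a nearby configuration below this line.
- **Step 4.** We deduce that each point reached on the line needs its own generating row.
- **Step 5.** We count these points.

### 5.1 Step 1: The Construction

There are eight *active* letters. Each has a map $T_\sigma$ on $\mathbb R^3$:
$$\begin{aligned}
T_a(x)&=(x_3+1,\ x_1,\ x_2-1), & T_{a'}(x)&=(x_2,\ x_3+1,\ x_1-1),\\
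T_b(x)&=(x_2+2,\ x_1-2,\ x_3), & T_{b'}(x)&=(x_2-2,\ x_1+2,\ x_3),\\
T_c(x)&=(x_1-2,\ x_3+1,\ x_2+1), & T_{c'}(x)&=(x_3+1,\ x_2-2,\ x_1+1),\\
T_d(x)&=(x_2,\ x_3-1,\ x_1+1), & T_{d'}(x)&=(x_3-1,\ x_1,\ x_2+1).
\end{aligned}$$
Write $T_\sigma(x)_{\pi_\sigma(i)}=x_i+g_\sigma(i)$, where $\pi_\sigma$ is a permutation. The primed maps arise from the unprimed ones by exchanging the indices 1 and 2.

Let $v_0=(-46,-34,0)$, let $W=caabdacbdbcd$, and let $W'$ be its primed copy. Starting at $v_0$, apply the maps along each word, subtracting the largest entry after every step.

| letter of $W$ | result | letter of $W'$ | result |
|---|---|---|---|
| $c$ | $(-49,0,-34)$ | $c'$ | $(0,-37,-46)$ |
| $a$ | $(-32,-48,0)$ | $a'$ | $(-36,-44,0)$ |
| $a$ | $(0,-33,-50)$ | $a'$ | $(-45,0,-38)$ |
| $b$ | $(-29,0,-48)$ | $b'$ | $(0,-41,-36)$ |
| $d$ | $(0,-49,-28)$ | $d'$ | $(-37,0,-40)$ |
| $a$ | $(-27,0,-50)$ | $a'$ | $(0,-39,-38)$ |
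| $c$ | $(-30,-50,0)$ | $c'$ | $(-38,-42,0)$ |
| $b$ | $(-48,-32,0)$ | $b'$ | $(-44,-36,0)$ |
| $d$ | $(-31,0,-46)$ | $d'$ | $(0,-43,-34)$ |
| $b$ | $(0,-35,-48)$ | $b'$ | $(-47,0,-36)$ |
| $c$ | $(0,-45,-32)$ | $c'$ | $(-33,0,-44)$ |
| $d$ | $v_0$ | $d'$ | $v_0$ |

The table defines a labelled graph with 23 *vertices*, made of two cycles that share only $v_0$. The *leader* of a vertex is the position of its zero. Its other entries lie in $[-50,-27]$. If $v\xrightarrow{\sigma}v'$ is an edge and $v$ has leader $j$, then $v'$ has leader $\pi_\sigma(j)$ and
$$v'_{\pi_\sigma(i)}=v_i+g_\sigma(i)-g_\sigma(j). \tag{2}$$

**Lemma 8.**

1. *For each active letter $\sigma$ and each $j$, exactly one $\sigma$-edge has a source with leader $j$.*
2. *Distinct vertices with the same leader are incomparable.*

*Proof.* The first claim is read off the table. For the second, we list the absolute values of the two nonzero entries of each vertex.

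- Leader 1: (33,50), (35,48), (37,46), (39,38), (41,36), (43,34), (45,32), (49,28).
- Leader 2: (27,50), (29,48), (31,46), (33,44), (37,40), (45,38), (47,36), (49,34).
- Leader 3: (30,50), (32,48), (36,44), (38,42), (44,36), (46,34), (48,32).

In each list the first entry strictly increases and the second strictly decreases. ∎

Define $A^\circ$ by $\alpha^\circ=v_0$, $\beta^\circ=(0,-100,-100)^\top$ and
$$A^\circ_\sigma(j,\pi_\sigma(i))=\begin{cases}g_\sigma(j)&\text{if } i=j,\\ u_i+g_\sigma(i)-\tfrac14&\text{if } i\ne j,\end{cases}$$
where $u$ is the source with leader $j$ of a $\sigma$-edge. In other words, row $j$ is $T_\sigma(u)$ with its two smaller entries lowered by $\frac14$. For example,
$$A_a^\circ=\begin{pmatrix}-27.25&0&-50.25\\-33.25&-49.25&-1\\1&-32.25&-49.25\end{pmatrix}.$$

**Definition 9 (admissible WFA).** Let $\eta=10^{-3}$. A full three-state WFA is *admissible* if its initial vector, final vector and eight active matrices differ from those of $A^\circ$ by less than $\eta$ in every entry. It may have further letters, even infinitely many, provided that every row of their matrices has height at most 1. We call those letters *idle*.

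Fix an admissible $A$. For active $\sigma$, put
$$\xi_\sigma(i)=A_\sigma(i,\pi_\sigma(i))-g_\sigma(i),$$
so that $|\xi_\sigma(i)|<\eta$. For a vertex $v$ with leader $j$ and for $x\in\mathbb R^3$, define the *deviation* and its sum by
$$D_v(x)=x-x_j-v,\qquad \Phi_v(x)=\sum_iD_v(x)_i.$$
Both are invariant under $\sim$, and $D_v(x)_j=0$.

### 5.2 Step 2: The Cycles Act as Translations

**Lemma 10.** *Let $v\xrightarrow{\sigma}v'$ be an edge, let $j$ be the leader of $v$, and suppose that $|D_v(x)_i|\le\frac18$ for all $i$. Then, for each $i$, the maximum defining $(xA_\sigma)_{\pi_\sigma(i)}$ is attained only at the index $i$. Consequently,*
$$D_{v'}(xA_\sigma)_{\pi_\sigma(i)}=D_v(x)_i+\xi_\sigma(i)-\xi_\sigma(j).$$

*Proof.* Assume $x_j=0$, and compare the numbers $x_l+A_\sigma(l,\pi_\sigma(i))-g_\sigma(i)$ for $l=1,2,3$.

- For $l=i$, the number exceeds $v_i-\frac18-\eta$, and hence exceeds $-51$.
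- For $l=j\ne i$, it is less than $v_i-\frac14+\eta$.
- For $l\notin\{i,j\}$, it is less than $(-27+\frac18)+(-27-\frac14+\eta)<-54$.

So $l=i$ is the unique maximizer. The formula follows from (2). ∎

Put $x(t)=\alpha+(t,-t,0)$ and
$$\begin{aligned}
\theta&=\xi_a(2)-\xi_a(3)+\xi_b(3)-\xi_b(1)+\xi_c(3)-\xi_c(2),\\
\theta'&=\xi_{a'}(1)-\xi_{a'}(3)+\xi_{b'}(3)-\xi_{b'}(2)+\xi_{c'}(3)-\xi_{c'}(1).
\end{aligned}$$
Note that $|\theta|,|\theta'|<6\eta$.

**Lemma 11.** *If $|t|\le6\eta$, then $x(t)A_W\sim x(t+\theta)$ and $x(t)A_{W'}\sim x(t-\theta')$.*

*Proof.* The entries of $D_{v_0}(x(t))$ are below $8\eta$ in absolute value, and each use of Lemma 10 raises this bound by at most $2\eta$. Since $32\eta<\frac18$, the lemma applies all along either cycle.

Let *track $i$* be the run that starts in state $i$ and follows the permutations $\pi_\sigma$. Each track returns to its start after $W$. The states from which the tracks read the letters are
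$$\begin{array}{c|cccccccccccc}
&c&a&a&b&d&a&c&b&d&b&c&d\\\hline
\text{track }1&1&1&2&3&3&2&3&2&1&3&3&2\\
\text{track }2&2&3&1&2&1&3&1&1&2&1&2&3\\
\text{track }3&3&2&3&1&2&1&2&3&3&2&1&1
\end{array}$$
Let $\Xi$ be the sum of the twelve unprimed numbers $\xi_\sigma(i)$. Summing $\xi$ along tracks 1, 2 and 3 gives $\Xi+\theta$, $\Xi-\theta$ and $\Xi$. Track 3 follows the leaders, so the deviation changes by $(\theta,-\theta,0)$. Exchanging the indices 1 and 2 gives the change $(-\theta',\theta',0)$ for $W'$. ∎

### 5.3 Step 3: An Invariant of All Configurations

Define a function $h$ on the vertices by $h(v_0)=\Phi_{v_0}(\alpha)$ and
$$h(v')=h(v)+\sum_i\bigl(\xi_\sigma(i)-\xi_\sigma(j)\bigr) \tag{3}$$
for each edge $v\xrightarrow{\sigma}v'$ whose source has leader $j$. By Lemma 8(1), the three increments belonging to a letter sum to zero. So the increments sum to zero around each cycle, and $h$ is well defined. The initial value and each increment are below $4\eta$ in absolute value, so $|h|<48\eta$.

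**Lemma 12.** *Let $u,v$ be vertices and let $z\in\mathbb R^3$. If $|D_u(z)_i|\le\frac13$ for all $i$ and $D_v(z)\le\frac12$, then $u=v$.*

*Proof.* Each hypothesis places the unique maximum of $z$ at the corresponding leader, so the leaders coincide. Then $u-v=D_v(z)-D_u(z)<1$. Since vertices are integer vectors, $u\le v$. Lemma 8(2) gives $u=v$. ∎

**Proposition 13.** *For every configuration $x=\delta_A(w)$ and every vertex $v$,*
$$D_v(x)\le\tfrac12\quad\Longrightarrow\quad\Phi_v(x)\ge h(v).$$

*Proof.* We use induction on $w$. If $x=\alpha$, then Lemma 12 with $u=v_0$ gives $v=v_0$, and equality holds.

Now let $x'=xA_\sigma$, and suppose that $D_{v'}(x')\le\frac12$ and $\Phi_{v'}(x')<h(v')$. We show that $x$ also violates the claim.

First we find an edge into $v'$. Let $l$ be the leader of $v'$. Choose $j$ with $x'_l=x_j+A_\sigma(j,l)$, and let $z$ be row $j$ of $A_\sigma$. Then $x'\ge x_j+z$, with equality at $l$. Hence
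$$D_{v'}(z)\le D_{v'}(x')\le\tfrac12. \tag{4}$$
So $z$ has height greater than 26, and $\sigma$ is active.

Let $v\xrightarrow{\sigma}u$ be the edge whose source has leader $j$. By the definition of $A^\circ$, the two non-leader entries of $D_u(z)$ are within $2\eta$ of $-\frac14$. Lemma 12 gives $u=v'$.

Next we sharpen the bound on $x'$. By (4), both non-leader entries of $D_{v'}(x')$ exceed $-\frac14-2\eta$. Their sum is less than $h(v')<48\eta$. Therefore $D_{v'}(x')<\frac14+50\eta$.

Finally, $x'_{\pi_\sigma(i)}\ge x_i+A_\sigma(i,\pi_\sigma(i))$ for every $i$. Equality holds for $i=j$, since $l=\pi_\sigma(j)$. By (2),
$$D_v(x)_i\le D_{v'}(x')_{\pi_\sigma(i)}-\xi_\sigma(i)+\xi_\sigma(j).$$
Thus $D_v(x)<\frac14+52\eta<\frac12$. Summing over $i$ and using (3) gives $\Phi_v(x)<h(v)$. This contradicts the induction hypothesis. ∎

### 5.4 Step 4: From Configurations to Rows

Put $s_1=c$, $s_2=ca$ and $s_3=caa$.

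**Lemma 14.** *Let $\delta_A(u)\sim x(t)$ with $|t|\le6\eta$. Suppose that a finite set $P$ and coefficients $\lambda_p$ satisfy*
$$f_A(us_i)=\max_{p\in P}\bigl(\lambda_p+f_A(ps_i)\bigr)\qquad(i=1,2,3).$$
*Then $\delta_A(p)\sim x(t)$ for some $p\in P$.*

*Proof.* Put $x=\delta_A(u)$ and $\gamma^i=A_{s_i}\beta$. As in Lemma 11, we may apply Lemma 10 along $s_i$. So $xA_{s_i}$ has height below 51, and its product with $\beta$ is attained only at state 1. Track $i$ is the track that is in state 1 after $s_i$. By the uniqueness in Lemma 10, the maximum
$$x\gamma^i=\max_l\,(x_l+\gamma^i_l)$$
is attained only at $l=i$.

Discard the words with $\lambda_p=-\infty$, and put $y^p=\lambda_p+\delta_A(p)$. For each $i$,
$$y^p_i+\gamma^i_i\le y^p\gamma^i\le x\gamma^i=x_i+\gamma^i_i,$$
so $y^p\le x$.

Some $p$ and $l$ satisfy $y^p_l+\gamma^3_l=x\gamma^3$. Since $y^p\le x$, this forces $l=3$ and $y^p_3=x_3$. Hence $D_{v_0}(y^p)\le D_{v_0}(x)\le\frac12$. Proposition 13 gives
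$$\Phi_{v_0}(y^p)\ge h(v_0)=\Phi_{v_0}(x).$$
So the two deviations are equal, and $y^p=x$. ∎

### 5.5 Step 5: Wrapping Up

**Proposition 15.** *Let $A$ be admissible with $\theta\theta'>0$. If $\theta/\theta'$ is irrational, then $r(f_A)=\infty$. If $\theta/\theta'=m/m'$ for coprime positive integers $m,m'$, then $r(f_A)\ge m+m'$.*

*Proof.* The steps $\theta$ and $-\theta'$ have opposite signs. Call them $\mu>0$ and $-\nu<0$. Starting at $t=0$, take the step $\mu$ when $t<0$ and the step $-\nu$ otherwise.

This is addition of $\mu$ modulo $\mu+\nu$ on the interval $[-\nu,\mu)$. The orbit is infinite in the irrational case, and has $m+m'$ points in the rational case. By Lemma 11, each point $t$ of the orbit satisfies $\delta_A(u)\sim x(t)$ for some word $u$. The vectors $x(t)$ are pairwise inequivalent. By Lemma 14, a generating set contains a separate word for each of them. ∎

*Proof of Theorem 7.* For $n=3$, extend $A^\circ$ by $k-8$ idle letters with all entries $0$. Let $U$ consist of the WFAs that differ from this one by less than $\eta$ in every entry and satisfy $\theta\theta'>0$.

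The functions $\theta$ and $\theta'$ are nonconstant and affine, vanish at $A^\circ$, and involve disjoint entries. So $U$ is open and nonempty, and each equation $\theta=q\theta'$ with $q\in\mathbb Q$ defines a hyperplane. Outside these hyperplanes, Proposition 15 and Corollary 3 apply.

For $n>3$, add states, and let every weight involving a new state range over $(-201,-200)$. Replacing all visits to new states by visits to state 1 increases the weight of a run. So the language is unchanged. ∎

**Remark 16.** Add independent noise, uniform on $(-\rho,\rho)$, to the entries of $A^\circ$. Then $\theta$ and $\theta'$ are independent and have symmetric densities. So the algorithm diverges with probability at least $\frac12$ for every $0<\rho\le\eta$, although it terminates on $A^\circ$ itself by [12] (with principal solutions, as assumed there).

**Remark 17.** Multiplying all entries by a positive number, or adding one constant to all of them, does not change $r(f_A)$. So $U$ can be placed inside the unit cube. Independent uniform entries from $[0,1]$ therefore give divergence with positive probability.

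## 6 Two Letters and Integer Weights

### 6.1 Two Letters

**Theorem 18.** *The conclusion of Theorem 7 also holds for $n\ge25$ and $k\ge2$.*

*Proof.* It suffices to treat $n=25$, since states with sufficiently negative weights can be added as before. Let the alphabet contain $\mathtt0$ and $\mathtt1$. List the active letters as $\sigma_0,\dots,\sigma_7$, and encode $\sigma_q$ by $\mathtt0^q\mathtt1$. Put $K=1000$.

*The automaton.* The WFA $B^\circ$ has layers $L_0,\dots,L_7$ of three states each, and a layer $L_8$ of one state. A transition from $L_q$ is *regular* if it reads $\mathtt0$ and enters $L_{\min(q+1,8)}$, or reads another letter and enters $L_0$. The initial weights on $L_0$ and all final weights are also regular. The weights are as follows.

- On $L_0$, the initial and final weights are $\alpha^\circ$ and $\beta^\circ$. All other final weights are $K$.
- For $q\le6$, the $\mathtt0$-block from $L_q$ to $L_{q+1}$ has $0$ on the diagonal and $-K$ elsewhere.
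- For $q\le7$, the $\mathtt1$-block from $L_q$ to $L_0$ is $A^\circ_{\sigma_q}$.
- The remaining regular weights are $0$. All irregular weights are $-100K$.

Let $B$ differ from $B^\circ$ by less than $\eta/8$ in every entry, and put $f=f_B$.

*Irregular weights are never used.* Let $\ell(w)$ be the number of trailing $\mathtt0$s of $w$, capped at 8. After a prefix $w$, a run is in $L_{\ell(w)}$ unless one of its last eight weights, counting the initial weight, was irregular.

So a run with $m\ge1$ irregular weights is in a wrong layer at no more than $8m$ positions. Moving these positions to the correct layers changes at most $16m$ weights and makes all weights regular. Regular weights have absolute value below $K+1$. The gain is therefore at least
$$m(99K-2)-16m(2K+2)>0.$$
Hence we may replace the irregular weights by $-\infty$ without changing $f$, and we do so.

*The simulated WFA.* Regard each word $\mathtt0^q\tau$ with $\tau\ne\mathtt0$ as a single letter acting on $L_0$. This gives a three-state WFA $A$, which computes $f$ on the words with $\ell=0$.

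An entry of the matrix of $\sigma_q$ is attained by $q$ diagonal steps followed by one $\mathtt1$-transition. It is thus within $\eta$ of the entry of $A^\circ$. Every other new letter ends with a block whose entries are within $\eta/8$ of $0$, so it is idle. Hence $A$ is admissible.

Its parameters $\theta,\theta'$ are affine in $B$ and vanish at $B^\circ$. They are linearly independent, because they involve different $\mathtt1$-blocks.

*Rows from other layers do not help.* Take $u$ as in Lemma 14, and identify $u,s_1,s_2,s_3$ with their encodings. Suppose that $f(us)=\max_{p\in P}(\lambda_p+f(ps))$ for all $s$. Let $p\in P$ have $\lambda_p>-\infty$ and $\ell(p)\ne0$, and let $\omega$ be the largest entry of its configuration.

The final weights give $f(p)>\omega+K-1$. The word $s_i$ has at most 24 letters and leads to $L_0$, and transition weights are below 3. So $f(ps_i)<\omega+73$.

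Next, $\delta_A(u)$ has height below 47. Following track $i$ gives $f(us_i)>\max_l\delta_A(u)_l-57>f(u)-58$. Since $\lambda_p+f(p)\le f(u)$, we get
$$\lambda_p+f(ps_i)<f(u)-K+74<f(us_i).$$

Thus only words with $\ell(p)=0$ contribute on the columns $s_1,s_2,s_3$, and Lemma 14 applies to them. As in Proposition 15, $r(f)=\infty$ whenever $\theta\theta'>0$ and $\theta/\theta'$ is irrational. ∎

### 6.2 Random Integer Weights

The construction also gives a lower bound within the class where [12] proves termination.

**Theorem 19.** *There is $c>0$ such that the following holds for all large $M$. Draw the entries of a WFA $A$ with three states and eight letters independently and uniformly from $\{0,\dots,M\}$. Then $r(f_A)\ge cM$ with probability at least $c$. On the other hand, $r(f_A)\le6M+3$ always.*

By Corollary 3, the expected number of learned states is therefore $\Omega(M)$.

*Proof.* Put $\lambda=4\lfloor M/500\rfloor$ and $L=\lfloor\eta\lambda/7\rfloor$. Consider the integer WFAs $\lambda(A^\circ+101)+Z$, formed entrywise, where $Z$ has integer entries in $[-6L,6L]$. Their entries lie in $\{0,\dots,M\}$. By Remark 17, each has the same value of $r$ as the admissible WFA $A^\circ+Z/\lambda$.

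There are 78 entries. Choose all entries of $Z$ freely in $[-L,L]$, except the two that determine $\xi_a(2)$ and $\xi_{a'}(1)$. For each $(m,m')\in\{1,\dots,L\}^2$, there is then exactly one choice of these two with $\lambda\theta=m$ and $\lambda\theta'=m'$. Both lie in $[-6L,6L]$.

At most $\sum_{d\ge2}L^2/d^2<0.65L^2$ of the pairs $(m,m')$ have a common divisor greater than 1. At most $L^2/8$ satisfy $m+m'\le L/2$. By Proposition 15, at least $(2L+1)^{76}L^2/5$ of the $(M+1)^{78}$ WFAs therefore have $r>L/2$. Since $L=\Theta(M)$, the lower bound follows.

For the upper bound, note that every configuration is an integer vector of height at most $M$. For each $j$, the vectors $\delta_A(w)-\delta_A(w)_j$ thus have at most $2M+1$ minimal elements. Given a configuration $x$, choose such a minimal element $y^j\le x-x_j$ for each $j$. Then $x=\max_j(x_j+y^j)$. So one word for each minimal element gives a generating set. ∎

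## 7 Conclusions & Future Work

The rationality hypothesis in the termination theorem of [12] cannot be replaced by genericity. Termination on almost every full WFA holds for all alphabets exactly when there are at most two states. It holds for all numbers of states exactly when there is one letter. The obstruction lies in the Hankel matrix, so no choice of counterexamples or closing order avoids it.

Finitely many pairs remain undecided, namely those with $3\le n\le24$ and $2\le k\le7$. Our lower bounds on the probabilities for uniformly drawn entries are also very small. It would be interesting to know whether, for a fixed alphabet with at least two letters, the probability of divergence tends to 1 as the number of states grows.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
2. F. Baccelli, G. Cohen, G. J. Olsder, J.-P. Quadrat. *Synchronization and Linearity*. Wiley, 1992.
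3. B. Balle, M. Mohri. Learning weighted automata. *CAI*, 2015.
4. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *J. Comput. Syst. Sci.* 69, 2004.
5. P. Butkovič, H. Schneider, S. Sergeev. Generators, extremals and bases of max cones. *Linear Algebra Appl.* 421, 2007.
6. L. Daviaud, M. Johnson. Feasibility of learning weighted automata on a semiring. arXiv:2309.07806.
7. T. Ferreira, K. Batz, A. Silva. SMT-based active learning of weighted automata. arXiv:2605.07758.
8. S. Gaubert. On the Burnside problem for semigroups of matrices in the (max,+) algebra. *Semigroup Forum* 52, 1996.
9. G. van Heerdt, C. Kupke, J. Rot, A. Silva. Learning weighted automata over principal ideal domains. *FoSSaCS*, 2020.
10. J. Mairesse. A graphical approach of the spectral theory in the (max,+) algebra. *IEEE Trans. Autom. Control* 40, 1995.
11. G. Merlet. Memory loss property for products of random matrices in the max-plus algebra. *Math. Oper. Res.* 35, 2010.
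12. T. Okudono, M. Waga, T. Sekiyama, I. Hasuo. Learning weighted finite automata over the max-plus semiring and its termination. arXiv:2407.09775.
13. L. Viola, E. Knill. Robust dynamical decoupling of quantum systems with bounded controls. *Phys. Rev. Lett.* 90, 2003.
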